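# VOTING SELECTS MONOTONE VARIABLES: EXACT RATES FOR FORESTS GROWN WITHOUT THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a forest *blind* if the data are used only to label its terminal nodes. Breiman[2000] replaced the vote of a forest by an average and obtained a kernel rule. We show that this replacement can change the rate of convergence, because the vote can select variables.

Let the number $D$ of inputs be fixed, and let the inputs have a positive Lipschitz density on a cube. Suppose that the class probability is $C^2$ and depends on an unknown set of $S$ inputs, with partial derivatives in those inputs bounded away from zero. The best worst-case excess error in the interior of the cube is of order $n^{-4/(4+d)}$, where:

- $d=D$ for averaging;
- $d=\min(D,2S)$ for voting with translation-invariant forests of rectangles, up to a logarithm if $D=2S$;
- $d=S$ for voting when a node may consist of a bounded number of rectangles.

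The last rate cannot be improved even by a classifier that is told the relevant variables. One blind forest attains it for every $S$. If monotonicity is dropped, the best worst-case exponent of a blind vote tends to zero as $D$ grows.

## 1 Introduction

Random forests tolerate irrelevant variables. The usual explanation is that the splitting rule reads the class labels and spends its cuts on the variables that matter. On this view, a forest that never looks at the labels while growing has to pay for every dimension.

This paper shows that there is a second mechanism, located in the final vote. It can work even when only a vanishing fraction of the trees resolve the relevant variables.

### 1.1 The Median and the Mean

A vote takes the sign of a median over trees. Breiman[2000, Section 6] substituted the mean for this median, noting that he had no rigorous justification. The forest then becomes a kernel rule, with $K(\mathbf x,\mathbf z)$ the probability that $\mathbf x$ and $\mathbf z$ share a terminal node. He went on to argue that label-guided splitting, or "strength", is what shapes the kernel to the problem.

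The kernel picture has guided much of the later theory (Lin and Jeon[2006], Scornet[2016], Olson and Wyner[2018]). We determine how much it leaves out on a class of sparse monotone problems.

### 1.2 What Is Known

Arlot and Genuer[2014] showed that averaging randomly placed partitions reduces the order of the bias. Mourtada et al.[2020] showed that Mondrian forests attain the $D$-dimensional minimax rates up to smoothness two, away from the faces of the cube.

Rates depending only on the number of relevant variables were obtained for a simplified forest by Breiman[2004], Biau[2012] and Klusowski[2021]. These require the probabilities of splitting to concentrate on the relevant variables.

For voting, Biau et al.[2008] and Gao and Zhou[2020] transfer consistency or rates from the individual trees to the forest. That route is closed here, since most of our trees may stay coarse in a relevant direction.

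Our forests resemble the random subspace forests of Ho[1998], except that the omitted variables receive some coarse cuts. We also use the familiar fact that a median of symmetric errors gives most influence to the least variable ones (see Devroye et al.[2023]). In numerical integration, Goda and L'Ecuyer[2022] adapt to unknown variable weights with a median of random rules. There, most of the rules are individually accurate.

## 2 Assumptions and Outline of Results

### 2.1 Framework

The sample consists of $n$ independent copies of $(\mathbf X,Y)$, with $\mathbf X\in[0,1]^D$ and $Y=\pm1$. Put $\eta(\mathbf x)=P(1|\mathbf x)-P(-1|\mathbf x)$.

A rule computes a score $F(\mathbf x)$ and predicts $+1$ if $F(\mathbf x)>0$, else $-1$. To avoid edge effects, its excess over the Bayes risk is measured on $Q=[1/4,3/4]^D$:
$$\mathcal E=E\int_Q|\eta(\mathbf x)|\,I\big(\text{prediction at }\mathbf x\ne\operatorname{sgn}\eta(\mathbf x)\big)\,P(d\mathbf x).$$

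Fix $D$ and a constant $L\ge5D$.

**Definition 1.** *For $1\le S\le D$, the class $\mathcal M(S)$ consists of the distributions such that:*

*i) $\mathbf X$ has an $L$-Lipschitz density with values in $[1/L,L]$;*

*ii) $\eta$ is $C^2$, has second partials bounded by $L$, and depends only on the variables in some set $R$ of size $S$;*

*iii) $1/L\le|\partial_j\eta|\le L$ for each $j\in R$.*

Neither $R$ nor the directions of monotonicity are known to the rule.

A *blind forest* consists of $M$ i.i.d. random partitions, independent of the data. Their law may depend on $n$. Let $A_\theta(\mathbf x)$ be the terminal node of tree $\theta$ that contains $\mathbf x$. Let $Y(A)$ be the sum of the labels of all sample points in $A$. The *vote* is
$$F(\mathbf x)=\frac1M\sum_{m=1}^M\operatorname{sgn}Y(A_{\theta_m}(\mathbf x)),\qquad \operatorname{sgn}0=0 .$$
We allow $M=\infty$, meaning the expectation over $\theta$, and denote that score by $F_\infty$.

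**Definition 2.** *A blind forest is homogeneous rectangular if the $j$th side of $A_\theta(\mathbf x)$, before intersection with the cube, is*
$$x_j+\ell_j\,[w_j-\tfrac12,\;w_j+\tfrac12].$$
*Here the law of the shape $\ell\in(0,\infty)^D$ does not depend on $\mathbf x$, and the position $w$ is uniform on $[-\frac12,\frac12]^D$ and independent of $\ell$.*

This is the form of translation invariance that we use. A grid with a uniformly random origin has it. So does a Mondrian tree, where the distances from $\mathbf x$ to the faces of its node are i.i.d. exponentials (Mourtada et al.[2020], Proposition 1). The Mondrian kernel is $\exp(-\lambda\sum|x_j-z_j|)$, which Breiman found as an approximation for completely random trees. Rescaling the axes and taking mixtures preserve the property.

**Definition 3.** *A kernel rule has $F(\mathbf x)=\sum_iW_iY_i$. The weights $W_i\ge0$ may depend on $\mathbf x$, on all the inputs and on independent randomness, but not on the labels.*

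This covers Breiman's kernel rule for any blind forest. It also covers averaging the class probability estimates of the trees.

### 2.2 The Main Result

**Theorem 1.** *For each family below, the infimum over the family of $\sup_{\mathcal M(S)}\mathcal E$ is of exact order $n^{-4/(4+d)}$ as $n\to\infty$.*

| Family of rules | $d$ |
|---|---|
| kernel rules | $D$ |
| votes of homogeneous rectangular forests, if $D\ne2S$ | $\min(D,2S)$ |
| votes of blind forests whose nodes are unions of at most $2^{D-1}$ rectangles | $S$ |
| all rules, even if given $R$ | $S$ |

*If $D=2S$, the order in the second line is between $(n\log n)^{-4/(4+D)}$ and $n^{-4/(4+D)}$.*

For example, with one relevant variable out of twenty, the exponents in the first three lines are $1/6$, $2/3$ and $4/5$.

### 2.3 Non-Technical Outline

The following explanation is informal and is not used in the proofs.

Take $\mathbf x$ at a small distance $t$ from the class boundary. Let $h$ be the longest side of its node among the relevant directions. As the node shifts about $\mathbf x$, its vote is nearly a fair coin. The signal tilts the coin by about $t/h$, and curvature tilts it by about $h$.

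The vote therefore misplaces the boundary by about $E_\theta h/E_\theta(1/h)$. An average misplaces it by about $E_\theta h^2$. The factor $1/h$ favors trees that happen to be narrow in all the relevant directions, whichever those are.

Section 3 makes this precise, and Section 4 derives a rate whose exponent is free of $D$. Section 5 modifies the nodes so that the unsuitable trees cancel almost exactly. Sections 6 and 7 give the lower bounds for kernels and rectangles, which complete the proof of Theorem 1. Section 8 shows that monotonicity cannot simply be dropped.

## 3 The Vote of a Single Shape

Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the particular distribution in $\mathcal M(S)$. In this section they depend only on $D$ and $L$.

We take $n$ large throughout. Put $p=D+4$, and let $\|\cdot\|_p$ be the $L_p$ norm over the sample and the trees.

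Definition 1 gives $P(|\eta|\le u)\le2L^2u$. Summing over dyadic ranges of $|\eta|$ yields
$$\int|\eta|\min\{1,(t/|\eta|)^3\}\,dP\le Ct^2. \tag{1}$$
Given the data, $F$ is an average of $M$ bounded i.i.d. terms, so
$$\|F(\mathbf x)-F_\infty(\mathbf x)\|_p\le CM^{-1/2}. \tag{2}$$

Write $\eta_A=E(Y|\mathbf X\in A)$, and let $|A|$ be the volume of a subset $A$ of the cube. Each term $Y_iI(\mathbf X_i\in A)$ has variance at most $P(A)$. If $\eta_A\ge0$, Bernstein's inequality gives
$$P(Y(A)\le0)\le\exp(-nP(A)\eta_A^2/4)\le\exp(-n|A|\eta_A^2/(4L)). \tag{3}$$
The mirror image holds if $\eta_A\le0$. This bound needs no smoothness of $\eta$.

**Lemma 1.** *Let $A=\prod A_j$ be a product set of positive volume in the cube, containing $\mathbf x$. Let $c_j$ be the Lebesgue centroid of $A_j$. If $A_j$ has diameter at most $h$ for every $j\in R$, then*
$$\Big|\eta_A-\eta(\mathbf x)-\sum_{j\in R}\partial_j\eta(\mathbf x)(c_j-x_j)\Big|\le C_0h^2 .$$

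Proof: Take $j\in R$. The conditional density of $X_j$ given $\mathbf X\in A$ is obtained by integrating the density of $\mathbf X$ over the other factors. Any two of its values on $A_j$ have ratio at most $1+L^2h$. Hence $|E(X_j|\mathbf X\in A)-c_j|\le L^2h^2$. Now expand $\eta$ about $\mathbf x$. The remainder involves only the variables in $R$, and is $O(h^2)$. ∎

The irrelevant sides do not enter the error term, however long they are.

**Lemma 2.** *Let $\mathbf x\in Q$ and $\eta(\mathbf x)>0$. Let $A_w$ be a product set whose factors for $j\in R$ are $x_j+\ell_j[w_j-\frac12,w_j+\frac12]$, with the $w_j$ independent and uniform on $[-\frac12,\frac12]$. Each other factor is a fixed set containing $x_j$. Assume all factors have diameter at most $1/4$.*

*Put $h=\max_{j\in R}\ell_j$ and $N=n|A_w|>0$. Then*
$$E_w\operatorname{sgn}Y(A_w)\ge\min\{c\,\eta(\mathbf x)/h,\,1\}-Ch-\Xi,\qquad\|\Xi\|_p\le\frac C{h\sqrt N}.$$

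Proof: The variable $a_w=\sum_{j\in R}\partial_j\eta(\mathbf x)\ell_jw_j$ is a sum of independent centered uniforms, so it is symmetric and unimodal. It satisfies $|a_w|\le DLh/2$, and its density is at most $L/h$. Thus
$$E_w\operatorname{sgn}(\eta(\mathbf x)+a_w)=P_w(|a_w|<\eta(\mathbf x))\ge\min\{2\eta(\mathbf x)/(DLh),\,1\}.$$

Let $b_w=\eta(\mathbf x)+a_w-C_0h^2$. By the density bound, $E_w\operatorname{sgn}b_w$ differs from the left side by at most $2C_0Lh$. Also
$$E_w\operatorname{sgn}Y(A_w)\ge E_w\operatorname{sgn}b_w-\Xi,\qquad \Xi=2P_w\big(b_w>0,\ Y(A_w)\le0\big).$$

Lemma 1 gives $\eta_{A_w}\ge b_w$. By Minkowski's inequality, (3) and the density bound,
$$\|\Xi\|_p\le2E_w\exp\big(-Nb_w^2/(4Lp)\big)\le C/(h\sqrt N).\qquad∎$$

By Minkowski's inequality again, these bounds may be averaged over random shapes and random irrelevant factors. Reversing all labels reverses the vote, so in the upper bounds it is enough to treat points with $\eta(\mathbf x)>0$.

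## 4 Rectangles Give an Exponent Free of D

Start with any fixed homogeneous rectangular partition law, such as a Mondrian tree or a randomly shifted grid. Let $\rho=2^{-D-3}$ and $t_k=n^{-1/(k+2)}$.

**Subspace Forest**

*i) Each tree draws a nonempty set $J$ of variables, called its type, with probability $\pi_J$ proportional to $\rho^{|J|}$.*

*ii) Independently, it draws a partition. It scales the axes in $J$ by $t_{|J|}$ and the other axes by a constant $\varepsilon$.*

**Theorem 2.** *Let $\varepsilon$ be sufficiently small, depending only on $D$, $L$ and the starting law. Let $M\ge n^{2/5}$. Then for every $S$, the vote of the subspace forest satisfies*
$$\sup_{\mathcal M(S)}\mathcal E\le Cn^{-4/(4+2S)}.$$

Proof: Let $\pi=\min_J\pi_J$. Call a node typical if all its sides before scaling are in $[1/K,K]$. Choose $K$ so that this has probability at least $1-\pi/8$.

Put $t=t_S$, and take $\mathbf x\in Q$ with $\eta(\mathbf x)\ge2DLKt$. Divide $F_\infty(\mathbf x)$ into four parts.

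a) Atypical nodes contribute at least $-\pi/8$.

b) Typical nodes with $J\supsetneq R$ contribute at least $-2^D\rho\,\pi_R=-\pi_R/8$.

c) A typical node with $J\not\supseteq R$ has its longest relevant side in $[\varepsilon/K,K\varepsilon]$, and $N\ge cn^{2/(D+2)}$. Choose $\varepsilon$ so that $K\varepsilon\le1/4$ and the term $Ch$ of Lemma 2 is at most $\pi/8$. These nodes then contribute at least $-\pi/8-\Xi$, where $\|\Xi\|_p\le Cn^{-1/(D+2)}$.

d) On a typical node with $J=R$ we have $\eta\ge\eta(\mathbf x)/2$ and $N\ge ct^{-2}$. By (3), these nodes contribute at least $7\pi_R/8-\Xi'$, where $\|\Xi'\|_p\le2\exp(-c\,\eta(\mathbf x)^2/t^2)$.

Adding gives $F_\infty(\mathbf x)\ge\pi_R/2-\Xi-\Xi'$. By (2) and Markov's inequality,
$$P(F(\mathbf x)\le0)\le C\exp(-c\,\eta(\mathbf x)^2/t^2)+C/n .$$
After enlarging $C$, this holds for all $\mathbf x\in Q$ with $\eta(\mathbf x)>0$. Then (1) gives $\mathcal E\le Ct^2$. ∎

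## 5 Paired Nodes Give the Minimax Rate

In part c) above, the unsuitable trees leave a small imbalance of constant size. It comes from the positions in which $\mathbf x$ is close to the center of a long side. Only in those positions does curvature decide the vote. We remove them by using sides that do not contain their own centers.

To *pair an axis at scale $g$*, draw $o$ uniformly from $[0,4g]$ and form the intervals $I_m=[o+mg,o+(m+1)g)$. Join $I_{4m}$ with $I_{4m+2}$, and $I_{4m+1}$ with $I_{4m+3}$.

Any fixed point is then at distance at least $g/2$ from the centroid of its pair. It is equally likely to be on either side of the centroid.

Let $h_k=n^{-1/(k+4)}$.

**Paired Forest**

*i) Each tree draws a nonempty type $J$ with probability proportional to $1/h_{|J|}$.*

*ii) Each axis in $J$ is cut at spacing $h_{|J|}$, with a uniformly random origin.*

*iii) Each axis $j\notin J$ is paired at scale $\varepsilon^j$. All origins are independent.*

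The nodes are the products of the pieces. So the partition is that of an ordinary tree whose rectangles have been merged in groups of $2^{D-|J|}$ before labeling.

**Theorem 3.** *Let $\varepsilon$ be sufficiently small, depending only on $D$ and $L$. Let $M\ge n^{2/5}$. Then for every $S$, the vote of the paired forest satisfies*
$$\sup_{\mathcal M(S)}\mathcal E\le Cn^{-4/(4+S)}.$$
*If only the type $J=\{1,\dots,D\}$ is used, the forest is homogeneous rectangular and the bound is $Cn^{-4/(4+D)}$.*

Proof: Fix $\mathbf x\in Q$ with $\eta(\mathbf x)>0$. Let $V_J$ be the mean vote, given the data, of a tree of type $J$. Put $H=\sum_J1/h_{|J|}\le2^Dn^{1/5}$. Then
$$HF_\infty(\mathbf x)=\sum_JV_J/h_{|J|}.$$

First, suppose $J\not\supseteq R$. Let $i$ be the smallest index in $R\setminus J$, and put $g=\varepsilon^i$. The $i$th factor of the node has diameter $3g$. Every other relevant factor has diameter at most $3\varepsilon g$.

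With probability exactly $1/2$, the difference $c_i-x_i$ has the sign of $\partial_i\eta(\mathbf x)$. In that case Lemma 1 gives, for small $\varepsilon$,
$$\eta_A\ge\frac g{2L}-3DL\varepsilon g-9C_0g^2\ge\frac g{4L}.$$
Since $n|A|\ge cn^{4/(D+4)}$, inequality (3) shows that such a node votes $+1$ except with probability at most $\exp(-cn^{4/(D+4)})$. The other half of the nodes vote at least $-1$. So the negative part of $V_J/h_{|J|}$ tends to zero in $L_p$.

Second, suppose $J\supseteq R$, and let $k=|J|$. Condition on the irrelevant factors. Lemma 2 applies with $h=h_k$ and $N\ge ch_k^{-4}$, and gives
$$V_J/h_k\ge\min\{c\,\eta(\mathbf x)/h_k^2,\ 1/h_k\}-\Xi_J,\qquad\|\Xi_J\|_p\le C .$$

Sum over $J$, keeping the positive term only for $J=R$. By (2), $\|H(F-F_\infty)\|_p\le C$. With $h=h_S$ we obtain
$$HF(\mathbf x)\ge\min\{c\,\eta(\mathbf x)/h^2,\ 1/h\}-\Xi,\qquad\|\Xi\|_p\le C .$$
Hence $P(F(\mathbf x)\le0)\le C(h^2/\eta(\mathbf x))^p+Ch^p$. Since $p\ge5$, inequality (1) gives $\mathcal E\le Ch^4$.

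For the last assertion, use the same argument with the single type $J=\{1,\dots,D\}$ and $h=h_D$. ∎

When $S\ge2$, the fraction of trees that are narrow in all the relevant variables is of order $n^{1/(S+4)-1/5}$, which tends to zero. These few trees decide the vote.

**Proposition 1.** *Every rule, even one that is given $R$, has $\sup_{\mathcal M(S)}\mathcal E\ge cn^{-4/(4+S)}$.*

This is the usual exponent for smoothness two and margin exponent one in $S$ dimensions (compare Audibert and Tsybakov[2007]). Appendix II checks that the standard construction fits inside $\mathcal M(S)$.

## 6 Kernels Pay for Every Variable

The lower bounds for kernels and for rectangles use the same pairs of quadratics. Take $\mathbf X$ uniform, and put $\lambda=1/(10D)$ and $\kappa=1/(4000D)$. Let $Q_0=[\frac12-\kappa,\frac12+\kappa]^D$.

Take $\mathbf x\in Q_0$, $\gamma\in[4\lambda,5\lambda]^D$, $0<s\le1/20$ and a set $R$ of size $S$. With $\mathbf y=\mathbf z-\mathbf x$, define
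$$\eta^+(\mathbf z)=s+\sum_{j\in R}(\gamma_jy_j-\lambda y_j^2),\qquad \eta^-(\mathbf z)=-s+\sum_{j\in R}(\gamma_jy_j+\lambda y_j^2).$$
Both are bounded by $1/2$ in absolute value, and their relevant partials lie in $[2\lambda,7\lambda]$. So both are in $\mathcal M(S)$. Denote the corresponding probabilities by $P^\pm_R$.

**Lemma 3.** *Let $0<t\le1/20$. Suppose that for all such $\mathbf x,\gamma$ and all $s\in[t/2,t]$, a rule satisfies*
$$\sum_R\big[P_R^+(F(\mathbf x)\le0)+P_R^-(F(\mathbf x)>0)\big]\ge c. \tag{4}$$
*Then $\sup_{\mathcal M(S)}\mathcal E\ge c't^2$.*

Proof: For each $R$ and each sign, consider the functions $a+\sum_{j\in R}(\beta_jz_j\mp\lambda z_j^2)$. The coefficients $(a,\beta)$ that give a member of $\mathcal M(S)$ form a bounded set. Integrate $\mathcal E$ over this set, and sum over $R$ and the two signs. The result is at most $C\sup\mathcal E$.

Now do the integral over $\mathbf x$ last. For fixed $\mathbf x$, the map from $(a,\beta)$ to the value and the relevant partials at $\mathbf x$ is affine with determinant one. Keep only $\mathbf x\in Q_0$, values $\pm s$ with $s\in[t/2,t]$, and partials in $[4\lambda,5\lambda]$. An error there costs $s$. By (4), the result is at least a constant times $t^2$. ∎

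**Theorem 4.** *Every kernel rule has $\sup_{\mathcal M(S)}\mathcal E\ge cn^{-4/(4+D)}$, and some kernel rule attains this order.*

Proof: Let $\tau=n^{-2/(D+4)}$. We verify (4) with $t=\delta\tau$, for a small constant $\delta$.

With probability at least $1/2$, the ball $|\mathbf z-\mathbf x|^2\le2D\tau/\lambda$ contains at most $Cn\tau^{D/2}=C\tau^{-2}$ sample points. Condition on inputs for which this holds, and on the weights. If all the weights vanish, the rule errs under $\eta^+$. Otherwise normalize them to sum to one, and put $\sigma^2=\sum W_i^2$.

Under either hypothesis, $F-EF$ has variance at least $3\sigma^2/4$ and fourth moment at most $C\sigma^4$. By Hölder's inequality, its positive and negative parts each have mean at least $c\sigma$. The Paley–Zygmund inequality then gives an absolute constant $c_0>0$ such that
$$P(F-EF>c_0\sigma)\ge c_0,\qquad P(F-EF<-c_0\sigma)\ge c_0 .$$
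It is therefore enough to find $R$ with $E_R^+F-E_R^-F\le2c_0\sigma$.

Put $m_j=\sum_iW_i(X_{ij}-x_j)^2$. Then
$$E_R^+F-E_R^-F=2s-2\lambda\sum_{j\in R}m_j .$$
If some $m_j>\tau/\lambda$, any $R$ containing $j$ makes this negative. If not, at least half the weight lies in the ball, and Cauchy–Schwarz gives $\sigma\ge c\tau$. Then any $R$ will do when $\delta$ is small. Lemma 3 gives the lower bound.

For attainment, take $F(\mathbf x)=Y(A)$, with $A$ the cube of side $n^{-1/(D+4)}$ centered at $\mathbf x$. Apply Lemma 1, (3) and (1). ∎

In particular, averaging the trees of Theorem 2 or Theorem 3 loses all the benefit of sparsity.

## 7 Why Rectangles Stop at 2S

**Theorem 5.** *For every homogeneous rectangular forest, with any $M\le\infty$, the vote satisfies*
$$\sup_{\mathcal M(S)}\mathcal E\ge c\,n^{-4/(4+\min(D,2S))}$$
*if $D\ne2S$. If $D=2S$, the same holds with $n$ replaced by $n\log n$. The constant depends only on $D$ and $L$.*

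The proof is in Appendix I. The idea is as follows.

Suppose a shape has $S$ sides of length $h$ and the rest of length $g\ge h$. If the short sides are the relevant ones, it supplies a signal $t/h$. If a long side is relevant, it supplies an imbalance $g$. A blind forest faces both possibilities, so it needs $hg\lesssim t$.

The volume of a node is then at most of order $t^Sg^{D-2S}$, with $\sqrt t\le g\le1$. The best $g$ is at one end of this range, and which end depends on the sign of $D-2S$.

The matching upper bounds are Theorem 2 when $D>2S$, and the last assertion of Theorem 3 when $D\le2S$. Together with Theorem 3, Proposition 1 and Theorem 4, this proves Theorem 1.

## 8 Monotonicity Cannot Be Dropped

The unsuitable trees cancel because a long side sees larger values of $\eta$ at one end and smaller values at the other. Near a maximum of $\eta$, it sees smaller values at both ends. No choice of nodes repairs this.

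**Proposition 2.** *Let $F(\mathbf x)=\sum_Bw_B\operatorname{sgn}\sum_{i\in B}Y_i$, where $B$ runs over subsets of the sample and the weights $w_B\ge0$ do not depend on the labels. Then there are $j$, $b\in[0,1]$ and $t\in(0,1)$ such that, for $\mathbf X$ uniform and $\eta(\mathbf z)=t-(z_j-b)^2$,*
$$\mathcal E\ge c\,n^{-168/D}.$$

The proof is in Appendix III. The statement covers nodes of any form, with or without subsampling. The number 168 is not optimized. What matters is that the exponent tends to zero with $D$, although only one variable is relevant.

## 9 Discussion

### 9.1 What Strength Is For

On smooth monotone problems in fixed dimension, the optimal sparse rate needs no label-guided splits, no pruning and no fitted weights. It is enough that some trees have the right shape and the others split their votes evenly. The kernel approximation misses this, since it counts how large each tree's estimate is as well as its sign.

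Proposition 2 marks a place where something more is required. To locate a narrow bump in an unknown variable at a rate free of $D$, the labels have to do more than decide the votes of the nodes.

### 9.2 Open Questions

Our results concern fixed $D$, and the constants in the upper bounds grow rapidly with $D$. They do not account for the success of forests with hundreds of inputs and modest samples.

Theorem 5 assumes homogeneity and labeling with the whole sample. The best exponent for rectangles without these assumptions is open.

It would also be useful to know how much of this cancellation occurs in forests with label-guided splits. There, the vote might make up for trees that choose the wrong variables.

## Appendix I. Proof of Theorem 5

Let $d=\min(D,2S)$ and $t=n^{-2/(4+d)}$, with $n\log n$ in place of $n$ if $D=2S$. Fix $\mathbf x\in Q_0$, $\gamma$ and $s\in[t/2,t]$. We verify (4).

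Below, $K$ is a large constant chosen at the end. Only constants written $C_K$ depend on it.

**a) Small shapes.** Put $l_j=\min(\ell_j,1/4)$. Let $A$ be the node containing $\mathbf x$, intersected with the cube. Its $j$th side has length between $l_j$ and $4l_j$, and is untruncated if $l_j<1/4$.

Let $g$ be the largest of the $l_j$, let $h$ be the $S$th smallest, and let $v=\prod l_j$. Call the shape *small* if
$$hg\le Kt\qquad\text{or}\qquad nvg^4\le K, \tag{5}$$
and *large* otherwise.

Let $Z$ be the set of $\mathbf z=\mathbf x+\mathbf y$ in the cube for which the numbers $|y_j|/4$, used in place of the $l_j$, satisfy (5). Both conditions are preserved when sides shrink. So every node of small shape lies in $Z$. We claim that
$$nt^2|Z|\le C_K. \tag{6}$$

Consider the first condition. The region $|\mathbf y|_\infty\le\sqrt t$ has volume at most $Ct^{D/2}$. In a shell $r<|\mathbf y|_\infty\le2r$, at least $S$ coordinates have absolute value at most $16Kt/r$. The shell therefore contributes at most $C_Kt^Sr^{D-2S}$. Summing over $r=2^i\sqrt t\le1$, $i\ge0$, gives $C_Kt^{d/2}$, with an extra factor $\log n$ if $D=2S$. In either case this is $C_K/(nt^2)$.

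Consider the second condition. The set $\{\mathbf y\in\mathbb R^D:|\mathbf y|_\infty^4\prod|y_j|\le1\}$ has finite volume, since its dyadic shell of radius $r\ge2$ has volume $O(r^{-4}\log^{D-1}r)$. By scaling, the second condition contributes at most $C_Kn^{-D/(D+4)}$. Since $t^2\le n^{-4/(D+4)}$, (6) follows.

**b) Disabling the small shapes.** Let $a=E_\theta[g\,I(\text{large})]$. There is a coordinate $j^*$ such that
$$E_\theta[g\,I(\text{large},\ l_{j^*}=g)]\ge a/D .$$
Fix any $R$ of size $S$ containing $j^*$, and drop the subscript $R$.

Define $\eta^\circ=\eta^+-2sI_Z$, with probability $P^\circ$. The likelihood ratio of $P^\circ$ to $P^+$ has second moment
$$\Big(1+\int_Z\frac{4s^2}{1-(\eta^+)^2}\,d\mathbf z\Big)^n\le\exp(6nt^2|Z|)\le C_K .$$
By Cauchy–Schwarz, $P^\circ(F\le0)^2\le C_KP^+(F\le0)$. So (4) will follow from
$$P^\circ(F\le0)+P^-(F>0)\ge1/2. \tag{7}$$

Couple the samples for all choices of $\eta$ by using the same inputs, the same trees and the same independent uniforms $U_i$. Set $Y_i=+1$ when $U_i\le(1+\eta(\mathbf X_i))/2$. Then each vote is nondecreasing in $\eta$. For (7), it is enough to show that $F^\circ\le F^-$ with probability at least $1/2$.

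Let $\Delta$ be the vote of a tree under $\eta^\circ$ minus its vote under $\eta^-$. We have $\eta^+-2s\le\eta^-$ everywhere, and hence $\eta^\circ\le\eta^-$ on $Z$. So $\Delta\le0$ for all small shapes. If $a=0$ we are done.

Otherwise, define the following functions of the data:
$$p_+=P_\theta(\Delta>0),\qquad p_-=P_\theta(\Delta<0).$$

**c) Few trees have $\Delta>0$.** We show that for each large shape, averaging over position and data,
$$P(\Delta>0\mid\ell)\le Cg/K. \tag{8}$$
Let $i\in R$ have the largest $l_i$. Then $l_i\ge h$.

Suppose $l_i<1/4$. The variable $\Delta$ is at most the vote under $\eta^+$ minus the vote under $\eta^+-2s$. This difference is a nonnegative integer, so its expectation bounds $P(\Delta>0\mid\ell)$.

Translate $A$ by $t/\lambda$ in direction $i$. The translate stays in the cube, and $\eta^+$ increases by at least $2t\ge2s$ at every point. The inputs are uniform. So the expected vote of $A$ under $\eta^+$ is at most the expected vote of the translate under $\eta^+-2s$.

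The translation changes the law of $w_i$ by at most $t/(\lambda l_i)$ in total variation. Since $hg>Kt$,
$$P(\Delta>0\mid\ell)\le\frac{2t}{\lambda h}\le\frac{2g}{\lambda K}.$$

Suppose instead $l_i=1/4$, so that $g=1/4$. The mean of $y_i^2$ over $A$ is at least $1/192$. Hence $Y^-(A)-Y^\circ(A)$ has mean at least $n|A|(\lambda/96-2t)\ge cn|A|$. Its variance is at most $4n|A|$, and $n|A|\ge nv>K$. This difference must be negative if $\Delta>0$, so Chebyshev's inequality gives (8).

Averaging (8) over shapes gives $Ep_+\le Ca/K$.

**d) Many trees have $\Delta<0$.** Consider a large shape with $l_{j^*}=g$. Let $\mathbf u$ be the center of $A$ minus $\mathbf x$. Call such a node *central* if
$$\Big|\sum_{j\in R}\gamma_ju_j\Big|\le\lambda g^2/48 .$$
Given the shape, this has probability at least $cg$. There are two cases.

If $g<1/4$, the sum is symmetric, unimodal and bounded by $3\lambda Dg$. The probability is at least $g/(144D)$.

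If $g=1/4$, it suffices that $|u_j|\le\kappa$ for all $j$. These events are independent, and each has probability at least $\kappa$:

- For $\ell_j\le2$, it is enough that $|\ell_jw_j|\le\kappa$, because the center of the intersection of two intervals lies between their centers.
- For $\ell_j>2$, the side covers $[0,1]$ with probability at least $1/2$.

By the choice of $j^*$, the probability $q$ of a central node is therefore at least $ca$.

On a central node the mean of $y_{j^*}^2$ is at least $g^2/12$. Also $g^2\ge hg>Kt$, so $s\le\lambda g^2/48$ once $K\ge48/\lambda$. Consequently
$$\eta^\circ_A\le\eta^+_A\le-\lambda g^2/24,\qquad\eta^-_A\ge\lambda g^2/24 .$$
By (3) and $nvg^4>K$, a central node has $\Delta=-2$ except with probability at most $2e^{-cK}$. Markov's inequality gives $P(p_-<q/2)\le4e^{-cK}$.

**e) Counting the votes.** By c) and d), we can fix $K$ so that $p_+\le p_-/20$ with probability at least $0.8$. Condition on data for which this holds.

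If $M=\infty$, then $F^\circ-F^-\le2p_+-p_-\le0$.

If $M$ is finite, condition also on which trees have $\Delta\ne0$. Each of them has $\Delta>0$ with probability at most $1/21$. Their values of $|\Delta|$ are 1 or 2, so the sum can be positive only if more than a third of them are positive. By Markov's inequality, this has probability at most $1/7$.

In both cases $P(F^\circ\le F^-)\ge0.8\cdot6/7>1/2$. This proves (7), and Lemma 3 finishes the proof. ∎

## Appendix II. Proof of Proposition 1

This is Assouad's argument. Take $\mathbf X$ uniform, fix $R$, and put $h=n^{-1/(4+S)}$. Let $\psi:\mathbb R^S\to[0,1]$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$.

Choose at least $ch^{1-S}$ disjoint balls of radius $h$ in $[1/4,3/4]^S$, with centers $\mathbf z_k$ on the hyperplane $\sum_{j\in R}(z_j-\frac12)=0$. For signs $\sigma_k=\pm1$, set
$$\eta_\sigma(\mathbf z)=4\lambda\sum_{j\in R}(z_j-\tfrac12)+\delta h^2\sum_k\sigma_k\,\psi\big((\mathbf z_R-\mathbf z_k)/h\big).$$
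For a small constant $\delta$, all these functions are in $\mathcal M(S)$.

Two sample laws that differ in one sign have Kullback–Leibler divergence at most $C\delta^2nh^{4+S}=C\delta^2$. For small $\delta$, Pinsker's inequality bounds their total variation distance by $1/2$.

Consider the points of $Q$ with $|\mathbf z_R-\mathbf z_k|\le h/2$ at which the linear term has absolute value at most $\delta h^2/2$. They have volume at least $ch^{S+1}$, and on them $\sigma_k\eta_\sigma\ge\delta h^2/2$. At each such point, the error probabilities under the two values of $\sigma_k$ sum to at least $1/2$.

Averaging over $\sigma$ and summing over $k$ gives $\sup\mathcal E\ge ch^{1-S}h^{S+1}h^2=ch^4$. ∎

## Appendix III. Proof of Proposition 2

Put $r=\frac14(2^{D+1}n)^{-8/D}$, $\tau=r^2$ and $t=\tau^5/512$. Fix $\mathbf x\in Q$ and $|u|\le\sqrt t/2$. Consider the $D$ problems
$$\eta_j(\mathbf z)=t-(z_j-x_j-u)^2,$$
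each of which has $\eta_j(\mathbf x)\ge3t/4$.

Call sample point $i$ *near in coordinate $j$* if $|X_{ij}-x_j|\le2r$. Otherwise $\eta_j(\mathbf X_i)\le-2\tau$. The probability that some point is near in more than $D/8$ coordinates is at most $n2^D(4r)^{D/8}=1/2$. Condition on inputs for which no point is, and on the weights.

Take a nonempty set $B$. For at least $3D/4$ coordinates, fewer than half the points of $B$ are near. Call these coordinates *adverse*. Let $e_j$ be the expected vote of $B$ under $\eta_j$.

First, suppose $|B|\ge16/\tau^2$. For adverse $j$, the label sum has mean at most $-\tau|B|/2$ and variance at most $|B|$. Chebyshev's inequality gives $e_j\le-1/2$. So the average of the $e_j$ is at most $-3/8+1/4=-1/8$.

Second, suppose $|B|<16/\tau^2$. Replace all positive label means by zero. This changes each $e_j$ by at most $|B|t\le\tau^3/32$, and makes every expected vote nonpositive.

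For adverse $j$, some label has mean at most $-2\tau$. Raising all the other means to zero shows that the modified expected vote is at most
$$-2\tau\,E|T|/|B|\le-\tau^3/8 .$$
Here $T$ is a sum of $|B|$ fair signs, so $E|T|\ge1$. The average of the $e_j$ is therefore at most $\tau^3/32-3\tau^3/32=-\tau^3/16$.

If no nonempty set has positive weight, the rule errs at $\mathbf x$. Otherwise normalize the weights of the nonempty sets to sum to one. Then $F\ge-1$, and the average over $j$ of its expectation is at most $-\tau^3/16$. Removing the conditioning, the average error probability at $\mathbf x$ is at least $\tau^3/32$.

Finally, draw $j$ uniformly and $b$ uniformly from $[0,1]$. For each $\mathbf x\in Q$, the event $|b-x_j|\le\sqrt t/2$ has probability $\sqrt t$. The average of $\mathcal E$ is thus at least $ct^{3/2}\tau^3$. This is of order $r^{21}$, that is, $n^{-168/D}$. ∎
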